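\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{The capacity of wiretap channels with a classical receiver and a quantum wiretapper is uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a classical compound quantum wiretap channel the sender and the legal receiver are classical, and only the wiretapper obtains quantum states. We prove that no algorithm computes the secrecy capacity to within one bit from a rational description of the channel, the alphabet sizes and the wiretapper's dimension being part of the input. This holds already for a single channel state, and hence with or without channel state information. The same is true of the one-way secret key rate of two classical parties against a quantum wiretapper.
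\end{abstract}

\section{Introduction}
A wiretap channel \cite{Wyn} is a pair $(W,V)$ of channels with a common input, where $W$ leads to the legal receiver and $V$ to the wiretapper. A compound wiretap channel \cite{LKPS} is a family $(W_t,V_t)_{t\in\theta}$ of such pairs. If the sender is told $t$, one speaks of channel state information (CSI). For classical channels the capacity with CSI is the smallest of the Csisz\'ar--K\"orner capacities \cite{CK,BBS}, so it can be computed to any precision.

Cai, Cai and Deppe \cite{CCD} considered the model in which the input and $W_t$ stay classical while $V_t$ has quantum outputs. Codes for this model are entirely classical objects. Their Theorem 1 states a single-letter formula for the capacity with CSI, with the Holevo quantity in place of the wiretapper's mutual information. An example of Tikku, Berta and Renes \cite{TBR}, built on the codes of \cite{SRS}, shows that this rate can be exceeded even when $|\theta|=1$. A certified two-letter example is given in \cite{HS}. A multi-letter formula is valid \cite{CWY,De,BCCD}, but it does not tell us how many letters are needed. This leaves the question whether some other formula, with more letters or more auxiliary systems, allows the capacity to be evaluated.

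We show that no such formula exists. Over all finite alphabets and dimensions, the capacity cannot be approximated by an algorithm, even for $|\theta|=1$.

The closest earlier result is Xiao's proof that the quantum capacity of memoryless quantum channels is uncomputable \cite{Xi}. We take several ideas from it: the reduction from the permutation tests of \cite{BCLV,BCV}, weak qubit signals of very different strengths, a hash that forces the input to have high entropy, and convexity in the sampling density. In that construction both outputs are quantum, and the entropy of the wiretapper's stronger qubits is cancelled by giving the same kind of qubits to the legal receiver. A classical receiver cannot be treated in this way. Our main tool, Theorem \ref{th1}, shows that a classical erasure channel suffices for the cancellation, at every block length and without an error term. The encoding of the test and the recovery of the permutations also differ from \cite{Xi}, and we use no result of that paper without proof.

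Section \ref{known} collects definitions and known results. Section \ref{weak} compares weak qubit signals with classical channels. Section \ref{rigid} shows how good prediction forces a permutation. Section \ref{main} contains the main theorem and its consequence for key distillation.

\section{Definitions and Known Results}\label{known}
Logarithms have base two, $S$ is the von Neumann entropy, and $\chi$ is the Holevo quantity. The binary entropy $h$ satisfies $h(x)\le2\sqrt{x(1-x)}$. A random set has \emph{density} $q$ if it contains each element independently with probability $q$.

Let $W$ be a channel between finite alphabets $\mathcal X$ and $\mathcal Y$. Let $V$ map $\mathcal X$ to states on a finite-dimensional Hilbert space. We denote the two outputs by $Y$ and $Z$. We call $(W,V)$ \emph{rational} if all transition probabilities and matrix entries are rational. The secrecy capacity is the supremum of the rates of codes with stochastic encoder whose error probability and leakage $\chi(\text{message};Z^n)$ tend to zero. By \cite{CWY,De} it equals
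\begin{equation}\label{cap}
C(W,V)=\sup_n\frac1n\max_{U\to X^n}\big(I(U;Y^n)-\chi(U;Z^n)\big),
\end{equation}
and the supremum is a limit. In particular $C(W^{\otimes k},V^{\otimes k})=kC(W,V)$.

A \emph{test} consists of finitely many generators, a finite set $\mathcal W_0$ of nonempty words in the generators and their inverses, and a list of accepted subsets of $\mathcal W_0$. An action assigns to each generator a permutation of a common nonempty finite set. The rightmost letter of a word acts first. A point passes if the set of words in $\mathcal W_0$ that fix it is accepted. The test is \emph{sat} if in some action every point passes. It is \emph{unsat} if there is $\epsilon>0$ such that in every action at least a fraction $\epsilon$ of the points fail.

\begin{Lemma}[{\cite[Theorems 7.3, 7.4]{BCLV}, \cite[Theorem 1.1]{BCV}}]\label{AL}
From a Turing machine one can compute a test that is sat if the machine halts and unsat otherwise.
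\end{Lemma}

The cited tests choose a challenge at random. We have taken the conjunction of all challenges of positive probability.

A \emph{positive test} has a set $\mathcal G$ of generators with a special element $z$, a finite set $\mathcal W$ of nonempty words without inverses, and a nonempty list of subsets of $\mathcal W$, called clauses. Its actions are on sets $\mathbb Z_3\times\{1,\dots,n\}$, and $z$ must act by $(b,i)\mapsto(b+1,i)$. A point passes if all words of some clause fix it.

\begin{Lemma}\label{pos}
Lemma \ref{AL} holds for positive tests.
\end{Lemma}
\begin{IEEEproof}
Add $z$, a generator $\bar g$ to stand for each $g^{-1}$, and a generator $c_w$ for each $w\in\mathcal W_0$. Let $\bar w$ be the formal inverse of $w$. For each accepted set $F$ and each choice of exponents $i_w\ne j_w$ in $\{1,2,3\}$ for $w\notin F$, form the clause
\[
\{g\bar g: g\text{ an old generator}\}\cup F\cup\{z^{i_w}c_w,\ \bar wz^{j_w}c_ww: w\notin F\}.
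\]
Also add the clause $\{z\}$, which is never satisfied.

Suppose that every point of an action of the old test passes. For each $w$ choose a coloring $\kappa_w$ by $\mathbb Z_3$ with $\kappa_w(i)\ne\kappa_w(wi)$ whenever $wi\neq i$. Let the old generators act on the second coordinate, and put $\bar g=g^{-1}$ and $c_w(b,i)=(b-\kappa_w(i),i)$. Then every point passes the new test.

Conversely, suppose that a fraction $1-\epsilon$ of the points pass the new test. After replacing each $\bar g$ by $g^{-1}$, a fraction $1-O(\epsilon)$ still pass. Let $y$ satisfy a clause built from $F$. If some $w\notin F$ fixed $y$, then $z^{i_w}c_wy=z^{j_w}c_wy$, which is impossible. So $y$ passes the old test.
\end{IEEEproof}

We need two more known facts. First, there is $c_0>0$ such that for every even $m\ge4$ some cubic graph on $m$ vertices has at least $c_0|F|$ edges leaving every vertex set $F$ with $|F|\le m/2$ \cite{Bo}. For each $m$ we fix, by exhaustive search, a cubic graph with the best constant. Second, the FKN theorem \cite{FKN} states that a $\pm1$-valued function on the discrete cube with Fourier weight $\epsilon$ above degree one agrees with a constant, a coordinate, or a negated coordinate outside a set of uniform measure $O(\epsilon)$.

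\section{Weak Qubit Signals and Classical Channels}\label{weak}
The \emph{signal} of sign $a=\pm1$ and strength $u\in(0,\frac14]$ is the qubit state
\[
|\varphi_u(a)\rangle=\sqrt{1-u}\,|0\rangle+a\sqrt u\,|1\rangle .
\]
Let $A_1,\dots,A_N$ be random signs with an arbitrary joint distribution, and let $u_1,\dots,u_N$ be strengths. For $\cS\subset\{1,\dots,N\}$ put
\[
\rho_\cS=\E\bigotimes_{i\in\cS}|\varphi_{u_i}(A_i)\rangle\langle\varphi_{u_i}(A_i)|,\qquad
\Delta(\cS)=\sum_{i\in\cS}h(u_i)-S(\rho_\cS).
\]
Parts (a) and (b) of the next lemma, and a variant of (c), appear in \cite{Xi}.

\begin{Lemma}\label{sig}
Let $i\notin\cS$ and $\delta=\Delta(\cS\cup\{i\})-\Delta(\cS)$.

(a) We have $0\le\delta\le h(u_i)\,\E\big[\E[A_i|A_\cS]^2\big]$.

(b) Include each of several disjoint groups of signals independently with probability $q$, together with an independent random set of other signals. Then $\E\Delta$ is convex in $q$.

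(c) Suppose that $\cS$ contains one or two signals of strength $u\ge u_i$ whose signs are independent, uniform, and have product $A_i$. Then $\delta\ge h(u_i)-2u_i\log(1/u)$.
\end{Lemma}
\begin{IEEEproof}
We have $\delta=h(u_i)-S(i|\cS)$, and $S(i|\cS)\le S(\rho_{\{i\}})\le h(u_i)$. By data processing, $S(i|\cS)$ is at least the entropy of signal $i$ given the classical signs $A_\cS$. If the conditional mean of $A_i$ is $\mu$, the conditional state has determinant $(1-\mu^2)u_i(1-u_i)$. The entropy of a qubit is a concave function of its determinant, so it is at least $(1-\mu^2)h(u_i)$. This proves (a).

By strong subadditivity $\delta$ is nondecreasing in $\cS$. The second derivative in (b) is therefore a sum of nonnegative mixed differences.

For (c) we may assume that $\cS$ consists of the one or two signals. We have $\langle\varphi_u(a)|\varphi_u(a')\rangle=\E(aa')^{\xi}$ for a Bernoulli variable $\xi$ of mean $u$. Diagonalizing the Gram matrix by characters shows that the nonzero spectrum of $\rho_{\cS\cup\{i\}}$ is the distribution of $(\xi_j\oplus\xi_i)_{j\in\cS}$, for independent Bernoulli variables $\xi_j$ of means $u_j$. Its entropy is at most $|\cS|h(u+u_i)\le|\cS|(h(u)+u_i\log(1/u))$, while $S(\rho_\cS)=|\cS|h(u)$.
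\end{IEEEproof}

So a very weak signal adds almost none of its entropy when stronger signals carry its sign as in (c), even if these are weak themselves. We now bound $\Delta$ by a classical quantity. For $0<s\le1$ let
\[
D_s(A)=\E_F\big[\,|F|-H(A_F)\,\big],
\]
where the average is over sets $F\subset\{1,\dots,N\}$ of density $s$.

\begin{Theorem}\label{th1}
If $u_i\le s^4/64$ for all $i$, then $\Delta(\{1,\dots,N\})\le D_s(A)$ for every $N$ and every distribution of $A$.
\end{Theorem}

Classical comparisons of noise with erasures in a similar spirit are due to Samorodnitsky \cite{Sa}.

\begin{IEEEproof}
\emph{1) A mixed norm inequality}

Let $\E_b$ denote expectation over a string $Q\in\{\pm1\}^N$ with independent coordinates of means $b_i$. Suppose that $|b_i|\le s/2$. Put $b^F_i=b_i/s$ for $i\in F$ and $b^F_i=0$ otherwise. We claim that every positive function $G$ satisfies
\begin{equation}\label{mixed}
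\log\E_bG\le\tfrac12\,\E_F\log\E_{b^F}G^2 .
\end{equation}
For $N=1$ normalize $G=1+\gamma Q$ with $|\gamma|<1$. For $|x|\le\frac12$ we have $\E_xG^2=1+2\gamma x+\gamma^2\ge e^{2\gamma x}$. Hence the right side of (\ref{mixed}) is at least $\gamma b\log e\ge\log(1+\gamma b)$.

For larger $N$, fix the part of $F$ in the first $N-1$ coordinates, and let $\|\cdot\|$ be the corresponding $L^2$ norm. Apply the case $N=1$ to the function $Q_N\mapsto\|G(\cdot,Q_N)\|$. Then use $\E_{b_N}\|G(\cdot,Q_N)\|\ge\|\E_{b_N}G\|$ and induction.

\emph{2) An inequality for couplings}

Let $|r_i|\le s^2/4$ and $K_r(a,a')=\prod_i(1+r_ia_ia_i')$. We claim that any two jointly distributed sign strings satisfy
\begin{equation}\label{coupl}
\E\log K_r(A,A')-I(A;A')\le\tfrac12D_s(A)+\tfrac12D_s(A').
\end{equation}
Write $r_i=\gamma_i\gamma_i'$ with $|\gamma_i|,|\gamma_i'|\le s/2$. Put $w(Q|a)=\prod_i(1+\gamma_ia_iQ_i)$, and define $w'$ likewise. Given $(A,A')$, draw $Q$ with density $w(Q|A)w'(Q|A')/K_r(A,A')$ relative to the uniform distribution. Let $G^2$ be the marginal density of $Q$. Then
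\[
\E\log K_r=\E\log w+\E\log w'-2\,\E\log G-I(Q;AA').
\]
Moreover $I(Q;AA')+I(A;A')\ge I(Q;A)+I(Q;A')$. So the left side of (\ref{coupl}) is at most $\E\log w-\E\log G-I(Q;A)$ plus the same expression for $w'$ and $A'$.

Let $k$ be the density of $Q$ given $A$, and let $\gamma A=(\gamma_iA_i)_i$. By Jensen's inequality and (\ref{mixed}),
\[
\E\log w-\E\log G-I(Q;A)=\E\log\frac{wG}{k}\le\E\log\E_{\gamma A}G\le\tfrac12\E_F\,\E\log\E_{(\gamma A)^F}G^2 .
\]
The function $a\mapsto\E_{(\gamma a)^F}G^2$ depends only on $a_F$ and has mean one under the uniform distribution. Its expected logarithm at $A$ is therefore at most $|F|-H(A_F)$. This proves (\ref{coupl}).

\emph{3) Reduction to a coupling}

By continuity we may assume that the distribution $P$ of $A$ has full support. Let $|\Phi_a\rangle=\bigotimes_i|\varphi_{u_i}(a_i)\rangle$. These vectors form a basis. For a positive function $c$ let $\rho_c=\sum_ac(a)|\Phi_a\rangle\langle\Phi_a|$. With $\sigma=\bigotimes_i\mathrm{diag}(1-u_i,u_i)$, the quantity to be bounded is the relative entropy $D(\rho_P\|\sigma)$.

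The derivative of $\ln$ at $\sigma$ has the representation \cite{SBT}
\[
\mathcal J(O)=\int_{\mathbb R}\sigma^{-\frac{1+\mathrm i\xi}2}O\,\sigma^{-\frac{1-\mathrm i\xi}2}\beta(\xi)\,d\xi,\qquad\beta(\xi)=\frac{\pi/2}{1+\cosh\pi\xi},
\]
and $\beta$ is a probability density. Hence
\[
K(a,a'):=\langle\Phi_a|\mathcal J(|\Phi_{a'}\rangle\langle\Phi_{a'}|)|\Phi_a\rangle=\int K_{r(\xi)}(a,a')\beta(\xi)\,d\xi,
\]
where $r_i(\xi)=2\sqrt{u_i(1-u_i)}\cos\big(\frac\xi2\ln\frac{1-u_i}{u_i}\big)$. Note that $|r_i(\xi)|\le s^2/4$.

Operator concavity gives $\ln(\rho_c/x)-\ln\sigma\le\mathcal J(\rho_c)/x-1$ for all $x>0$. Taking $x=(Kc)(a)=\sum_{a'}K(a,a')c(a')$ we get
\[
\langle\Phi_a|\log\rho_c-\log\sigma|\Phi_a\rangle\le\log(Kc)(a).
\]
Together with data processing for $D(\rho_P\|\rho_c)$, this yields
\begin{equation}\label{sink}
D(\rho_P\|\sigma)\le\E\log\frac{P(A)}{c(A)}+\E\log(Kc)(A).
\end{equation}
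The matrix $K$ is symmetric with positive entries, so there is $c>0$ with $c\cdot Kc=P$. This is Sinkhorn scaling: minimize $\frac12c^{T}Kc-\sum_aP(a)\ln c(a)$. Then $c(a)K(a,a')c(a')$ is the distribution of a pair $(A,A')$ with both marginals $P$. The right side of (\ref{sink}) becomes
\[
2\,\E\log\frac{P(A)}{c(A)}=\E\log K(A,A')-I(A;A').
\]

Suppose that there are $\ell$ distinct strengths. Let $T$ list, for each strength, the number of positions where $A$ and $A'$ differ. Both $K$ and $K_{r(\xi)}$ depend only on $T$, so for each value of $T$ some $\xi$ has $K\le K_{r(\xi)}$. Apply (\ref{coupl}) conditionally on $T$. Conditioning raises each of $I(A;A')$, $D_s(A)$ and $D_s(A')$ by at most $H(T)$. Thus
\[
D(\rho_P\|\sigma)\le D_s(A)+2\ell\log(N+1).
\]
Apply this to $j$ independent copies of $A$, divide by $j$, and let $j\to\infty$.
\end{IEEEproof}

The next lemma will remove the auxiliary variable from (\ref{cap}). A \emph{hash} of length $c$ of a binary string $x$ is a uniformly random binary matrix with $c$ rows, together with its product with $x$. The matrix is drawn afresh at each channel use.

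\begin{Lemma}\label{hash}
Suppose that $Y$ includes a hash of length $c$ of the input letter, and that $\chi(X;Z)\le c$ for every input distribution. Then for all $U\to X^n$,
\[
I(U;Y^n)-\chi(U;Z^n)\le I(X^n;Y^n)-\chi(X^n;Z^n)+2n .
\]
\end{Lemma}
\begin{IEEEproof}
By the chain rule it suffices to show $\chi(X^n;Z^n)\le I(X^n;Y^n)+2n$ for every distribution $P$, and to apply this given $U$. Let $d$ be the Hamming distance on $\mathcal X^n$. Jensen's inequality for the hashes gives
\[
I(X^n;Y^n)\ge-\E\log\sum_{x}P(x)2^{-c\,d(X^n,x)}\ge-\E\log\sum_{F\subset\{1,\dots,n\}}2^{-c|F|}P(X_{F^c}).
\]
Let $F=F(X^n)$ index the largest term, and put $T=(F,X_{F^c})$. Then
\[
I(X^n;Y^n)\ge c\,\E|F|-\E\log P(X_{F^c})-n,\qquad H(T)\le n-\E\log P(X_{F^c}).
\]
Given $T$, only the letters in $F$ are random. So $\chi(X^n;Z^n)\le H(T)+c\,\E|F|$.
\end{IEEEproof}

\section{Prediction and Permutations}\label{rigid}
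Let $\Upsilon$ be a finite set of \emph{units}, and let $N=m|\Upsilon|$. An \emph{array} $B=(B_y)_{y\in\Upsilon}$ consists of random blocks of $m$ bits, which we also read as signs. For a random set $J\subset\Upsilon$, the symbol $B_J$ denotes the pair $(J,(B_y)_{y\in J})$.

A \emph{probe} $e$ is a unit together with a vertex or an edge of our cubic graph. Its value $B_e$ is the product of the corresponding one or two signs in that unit. There are $\frac52N$ probes, and $\E_e$ denotes the average over them. For arrays $A,B$ and a random variable $T$ put
\begin{equation}\label{M}
\mu_e(J)=\E[B_e|A_J,T],\qquad M(q)=\E_e\,\E\,\mu_e(J)^2,
\end{equation}
where $J$ has density $q$ and is independent of $(A,B,T)$. Then
\begin{align}
M(0)&\le3\big(N-H(B|T)\big)/N,\label{bias}\\
H(B|A)&\le H(T)+N\sqrt{3(1-M(1))}.\label{fano}
\end{align}
Inequality (\ref{bias}) follows from the inequalities of Pinsker and Shearer, since each bit lies in four probes. Inequality (\ref{fano}) follows from $h(\frac{1-\mu}2)\le\sqrt{1-\mu^2}$, applied to the vertex probes.

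In the rest of this section we consider sequences of such systems with $m\to\infty$. We write $U\preceq U'$ if $H(U|U')=o(N)$, and $U\approx U'$ if also $U'\preceq U$. An array $A$ is \emph{full} if $H(A)=N-o(N)$. A subset of $\Upsilon$ is described by $N/m=o(N)$ bits. Therefore a full array satisfies
\begin{equation}\label{count}
H(A_I)=m\,\E|I|+o(N),\qquad A_I\preceq A_J\ \Longrightarrow\ \E|I\setminus J|=o(|\Upsilon|)
\end{equation}
for all random sets $I,J$, even if they depend on $A$.

\begin{Lemma}\label{perm}
Suppose that $B$ is full, $H(T)=o(N)$, and $M(q)\ge q-o(1)$ for $q\in\{\frac38,\frac12,\frac58,1\}$. Then there is a permutation $\alpha$ of $\Upsilon$, depending on $\omega=(A,B,T)$, such that $A_J\approx B_{\alpha J}$ for a uniformly random set $J$ independent of $\omega$.
\end{Lemma}
\begin{IEEEproof}
Probabilities and expectations below include a uniform choice of the probe $e$, whose unit is called $y$. ``Almost always'' means with probability $1-o(1)$.

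\emph{1) A probe is either determined or unbiased}

By (\ref{fano}), $A$ is full. So $I(A_JT;A_{J^c}T)=o(N)$, uniformly over fixed sets $J$. Draw $B'$ from the posterior of $B$ given $(A_J,T)$. With independent randomness, draw $B''$ from its posterior given $(A_{J^c},T)$. Their coordinatewise product has entropy at least $H(B'|B'')=N-o(N)$. Applying (\ref{bias}) to this product, with constant $T$, gives $\E\,\mu_e(J)\mu_e(J^c)=o(1)$. For $J$ of density $q\in\{\frac38,\frac12\}$ it follows that
\begin{equation}\label{bessel}
\E\big(B_e-\mu_e(J)-\mu_e(J^c)\big)^2=1-M(q)-M(1-q)+o(1)=o(1).
\end{equation}
Given $\mu_e(J)=\mu$, the sign of $B_e$ is opposite to that of $\mu$ with probability $(1-|\mu|)/2$. In that case the square in (\ref{bessel}) is at least $\mu^2$. Thus $\E\,\mu^2(1-|\mu|)=o(1)$, and the same holds for $J^c$.

Let $d_e(J)$ be the indicator of $|\mu_e(J)|>\frac12$. We have shown that $\mu_e(J)-d_e(J)B_e\to0$ in $L^2$, and likewise for $J^c$. Hence $\E\,d_e(J)\ge q-o(1)$, and almost always
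\begin{equation}\label{odd}
d_e(J)+d_e(J^c)=1 .
\end{equation}

\emph{2) The probes of one unit behave alike}

When $d_e(J)=0$, every guess of $B_e$ from $(A_J,T)$ is wrong with conditional probability at least $\frac14$. So an event determined by $(A_J,T)$, on which some guess is almost always right, almost always implies $d_e(J)=1$.

Let $q=\frac12$, and consider an edge and its two endpoints. Any two of their three values determine the third. So almost always it does not happen that exactly two of their indicators equal one, either for $J$ or for $J^c$. By (\ref{odd}), the three indicators are almost always equal. Let $f_y(J)$ be the majority value of the vertex indicators in unit $y$. By edge expansion, $d_e(J)=f_y(J)$ almost always.

\emph{3) One unit of $A$ is responsible}

Let $J,J'$ be uniform sets with coordinatewise correlation $\frac12$. Then $J_0=J\cap J'$ has density $\frac38$. By the observation on guesses, applied for fixed sets and then averaged, $d_e(J_0)\le f_y(J)f_y(J')$ almost always. Thus $\E f_y(J)f_y(J')\ge\frac38-o(1)$.

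For fixed $(y,\omega)$, let $\epsilon(y,\omega)$ be the Fourier weight of $2f_y-1$ above degree one. By (\ref{odd}), its expected weight in degree zero is $o(1)$. The Fourier formula for noise stability gives
\[
\E f_y(J)f_y(J')\le\tfrac38-\tfrac1{16}\E\,\epsilon(y,\omega)+o(1).
\]
Hence $\E\,\epsilon(y,\omega)=o(1)$, and $d_e(J_0)=f_y(J)f_y(J')$ almost always.

By the FKN theorem, for almost all $(y,\omega)$ the function $f_y$ is $o(1)$-close to $1[j\in J]$ or to $1[j\notin J]$ for some $j$. The second case has probability $o(1)$, because every function of $J_0$ differs from $1[j\notin J\cup J']$ with probability at least $\frac14$. So there is a map $\pi:\Upsilon\to\Upsilon$, depending on $\omega$, with $f_y(J)=1[\pi(y)\in J]$ almost always.

The bits of $B$ in the units $\pi^{-1}J$ can now be guessed from $(A_J,T)$ with $o(N)$ expected errors. Therefore $B_{\pi^{-1}J}\preceq A_J$.

\emph{4) The map is almost a permutation}

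Let $J^*$ agree with $J$ on the image of $\pi$ and with $J^c$ elsewhere. It is again uniform and independent of $\omega$, and $\pi^{-1}J^*=\pi^{-1}J$. So $B_{\pi^{-1}J}\preceq A_{J^*}$ as well. By (\ref{count}),
\[
\tfrac12N-o(N)\le H(B_{\pi^{-1}J})\le I(A_J;A_{J^*})+o(N)=\tfrac m2\E|\pi(\Upsilon)|+o(N).
\]
We can thus change $\pi$ at an expected number $o(|\Upsilon|)$ of units to obtain a permutation $\alpha^{-1}$. Then $B_{\alpha J}\preceq A_J$. Both sides have entropy $N/2+o(N)$, so $A_J\approx B_{\alpha J}$.
\end{IEEEproof}

\section{Classical Compound Quantum Wiretap Channels}\label{main}
\begin{Theorem}\label{th2}
Consider rational wiretap channels $(W,V)$ with classical input, classical $W$ and classical quantum $V$, over all finite alphabets and dimensions.

(a) The set of triples $(W,V,R)$ with $R$ rational and $C(W,V)<R$ is not recursively enumerable.

(b) No algorithm, given $(W,V)$, always outputs a rational number within distance one of $C(W,V)$.

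Both statements therefore hold for classical compound quantum wiretap channels, with or without CSI, already when $|\theta|=1$.
\end{Theorem}

\begin{IEEEproof}
Fix a positive test. For each small $\eta$ we construct a channel and a rational threshold $R_\eta$. We show that $C\ge R_\eta$ for every $\eta$ if the test is sat, and that $C<R_\eta$ for all sufficiently small $\eta$ if it is unsat. Implied constants depend only on the test.

The idea is as follows. The legal receiver's output makes it profitable to send nearly uniform blocks. By Lemma \ref{sig}(c), the sender reduces the wiretapper's information by repeating these blocks in prescribed places of other units. The pattern of repetitions is an action of the test.

\medskip
\emph{1) The input alphabet}

There is one \emph{track} $c$ for each element of the disjoint union $\mathcal W\sqcup\mathcal G$. Write $c=g_1\cdots g_l$, where $l=1$ for a generator. A unit $y$ holds blocks $K^{c,0}_y,\dots,K^{c,l}_y\in\mathbb F_2^m$ for each track. The blocks $K^{c,0}_y$ are called \emph{roots}. An input letter consists of three units, indexed by $\mathbb Z_3$, subject to two conditions at each unit $y$:
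\begin{itemize}
\item[(i)] $K^{z,1}_y=K^{z,0}_{zy}$ on the track of the generator $z$;
\item[(ii)] the set $\{w\in\mathcal W:K^{w,|w|}_y=K^{w,0}_y\}$ contains a clause.
\end{itemize}
The all-zero letter satisfies both. A string of $n$ letters has the units $\Upsilon=\mathbb Z_3\times\{1,\dots,n\}$, and we put $N=3nm$.

A \emph{link} is a pair of arrays, a source and a target. We first list all pairs
\begin{equation}\label{chain}
(K^{c,j},\ K^{c,j-1}),
\end{equation}
with $j$ increasing within each track. After these we list, for each $w=g_1\cdots g_l\in\mathcal W$ and $1\le j\le l$, the pair
\begin{equation}\label{sum}
(K^{w,j}+K^{g_j,1},\ K^{w,j-1}+K^{g_j,0}).
\end{equation}
Number the links $1,\dots,L$ in this order. Let $A^k$ and $B^k$ be the source and the target of link $k$, with every block multiplied by an invertible matrix $G_k$ chosen below.

\medskip
\emph{2) The parameters and the channel}

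Let $1/\eta\ge4L$ be an integer. Put $p_L=\eta$, $p_{k-1}=p_k^5$ for $1\le k\le L$, and $s=p_0^2$. Choose successively strengths $u_1>v_1>u_2>\dots>u_L>v_L$ with
\begin{equation}\label{scales}
u_1<s^4/64,\qquad 2v_k\log(1/u_k)<p_0h(v_k),\qquad 2L\,h(u_{k+1})<p_0\,s\,h(v_k).
\end{equation}
We take them of the form $1/(1+i^2)$ with integer $i$, so that the signals have rational density matrices. Put $u_{L+1}=0$. Next choose positive rationals $\lambda,\tau_1,\dots,\tau_L$ with
\begin{equation}\label{weights}
\tau_k\le\frac s{2L},\qquad \lambda<\tau_kh(v_k)p_k^2<2\lambda .
\end{equation}

Let $b=3m(|\mathcal W|+|\mathcal G|)$ be the number of root bits in a letter, and put $r=(1-5Ls)b$. Choose an even $m\ge1/(\lambda\eta)$ such that $sm$ is an integer,
\begin{equation}\label{large}
3Lm\,e^{-sm/3}+(r+sm)2^{-sm}<1,
\end{equation}
and there are invertible binary $m\times m$ matrices $G_1,\dots,G_L$ with the property that any $2Lsm$ of their $Lm$ rows are linearly independent. Such matrices exist for large $m$. Indeed, random matrices are all invertible with probability at least $4^{-L}$, and they violate the row condition with probability at most $2^{-m(1-Lh(2s))}$. All these choices can be found by search.

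At each channel use the \emph{legal receiver} obtains
\begin{itemize}
\item each bit of each block $A^k_y$, independently with probability $s$, together with its position;
\item a hash of length $r$ of the $b$ root bits;
\item a hash of length $sm$ of the whole letter.
\end{itemize}
For each link $k$ and each of the three units $y$, the \emph{wiretapper} obtains
\begin{itemize}
\item with probability $p_k$, all $m$ \emph{source signals}, which have strength $u_k$ and the signs of $A^k_y$;
\item for each probe $e$ in $y$, with probability $\tau_k$, the \emph{probe signal} of strength $v_k$ and sign $B^k_e$.
\end{itemize}
All coins are independent of each other and of the input. The wiretapper is told which signals are present, and the absent ones are replaced by $|0\rangle$. This defines a rational channel $(W,V)$. For every input distribution, $\chi(X;Z)\le11Lm\,h(u_1)\le sm$, so Lemma \ref{hash} applies.

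Fix a distribution of $X^n$, and use the function $\Delta$ of Section \ref{weak} on the set of all source and probe signals. If $\cS$ is the random set of signals that are present, then
\begin{equation}\label{eve}
\chi(X^n;Z^n)=N\sum_k\big(p_kh(u_k)+\tfrac52\tau_kh(v_k)\big)-\E\Delta(\cS).
\end{equation}
Put
\[
C^*=3Lms+r+sm-3m\sum_k\big(p_kh(u_k)+\tfrac52(1-p_k)\tau_kh(v_k)\big),
\]
and compute a rational $R_\eta$ between $C^*-3\lambda\eta m$ and $C^*-2\lambda\eta m$.

\medskip
\emph{3) Lower bound for a sat test}

Take an action on $\Upsilon$ in which every point passes. Draw all roots independently and uniformly, and set
\[
K^{c,j}_y=K^{c,0}_{g_1\cdots g_jy}.
\]
Conditions (i) and (ii) hold. Each block $A^k_y$ is uniform, and for each link there is a generator $g$ with $A^k_y=B^k_{gy}$ for all $y$. So for each probe the matching source signals are present with probability $p_k$. Add the probe signals one by one after the source signals. Lemma \ref{sig}(a),(c) and (\ref{scales}) give
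\begin{equation}\label{honest}
\E\Delta(\cS)\ge\tfrac52N(1-p_0)\sum_kp_k\tau_kh(v_k).
\end{equation}

Given the positions and the hash matrices, each bit of the legal receiver is a linear form in the roots. Hence $I(X^n;Y^n)$ is the expected rank of these forms. Discard the revealed bits of every block $A^k_y$ in which more than $2sm$ bits are revealed. By the Chernoff bound, a block is discarded with probability at most $e^{-sm/3}$.

A root block occurs in at most one source block of each link. So at most $2Lsm$ of the remaining revealed forms involve it. Their restrictions to it are distinct rows of $G_1,\dots,G_L$ and are therefore independent. It follows that all remaining revealed forms are independent.

Now consider one hash form of letter $i$. Its restriction to the $b$ root bits of that letter is uniform and independent of all other forms. The other forms that involve these bits are
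\begin{itemize}
\item at most $2Lsb$ remaining revealed forms;
\item at most $r$ forms of the root hash;
\item at most $6Lsm\le2Lsb$ forms of whole-letter hashes, since a unit has at most $2L$ blocks and so these roots occur in at most $6L$ letters.
\end{itemize}
Their number is at most $b-sm$. So our form lies in the span of the others with probability at most $2^{-sm}$. By (\ref{large}),
\[
I(X^n;Y^n)\ge n(3Lms+r+sm-1).
\]
Take $U=X^n$ in (\ref{cap}), and use (\ref{weights}), (\ref{eve}), (\ref{honest}) and $p_0/p_k\le\eta^4$. We get
\[
C(W,V)\ge C^*-1-15L\lambda\eta^4m\ge C^*-2\lambda\eta m\ge R_\eta .
\]

\medskip
\emph{4) Upper bound for arbitrary inputs}

Fix any distribution of $X^n$. Let $J_k$ be the set of units whose source signals of link $k$ are present. Let $\mathcal A_k$ be the set of these signals, and $\mathcal B_k$ the set of probe signals of link $k$ that are present. For the analysis we also draw an independent set $\mathcal B'_k$ of probe signals of link $k$, of the larger density $s$.

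Let $T_k$ consist of $(A^j_{J_j})_{j<k}$, the set $\mathcal B_k'$, and the signs of its signals. Since $1/m\le p_0$ and $h(s)\le2p_0$,
\begin{equation}\label{T}
H(T_k)=O(p_{k-1}N).
\end{equation}
Define $M_k$ by (\ref{M}) for $(A^k,B^k,T_k)$, and put
\[
\epsilon_k=1-\min_{1/4\le q\le1}M_k(q)/q .
\]
We have $\epsilon_k\ge0$ because $M_k(1)\le1$. Let $\Gamma$ be the value of $\Delta$ on the set of all $LN$ source signals. We claim that
\begin{equation}\label{upper}
\E\Delta(\cS)\le\Gamma+\tfrac52N\sum_k\tau_kh(v_k)\big(p_k(1-\epsilon_k)+M_k(0)+p_0\big).
\end{equation}

To prove this, start with $\mathcal A=\bigcup_k\mathcal A_k$ and add $\mathcal B_L,\dots,\mathcal B_1$ in this order. Monotonicity and Lemma \ref{sig}(b) give $\E\Delta(\mathcal A)\le\Gamma/2$. By Lemma \ref{sig}(b), the expected increase caused by $\mathcal B_k$ is at most
\begin{equation}\label{incr}
\frac{\tau_k}s\,\E\Delta(\mathcal A\cup\mathcal B_k'\cup\mathcal B_{>k})\le\frac{\tau_k}s\Big(\E\Delta(\mathcal A_{\le k}\cup\mathcal B'_k)+\tfrac72LN\,h(u_{k+1})\Big).
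\end{equation}
Here we removed all signals of the later links by Lemma \ref{sig}(a).

Let $\Lambda(q)$ be the value of $\E\Delta(\mathcal A_{\le k}\cup\mathcal B'_k)$ when the density of $J_k$ is changed from $p_k$ to $q$. The source signals contribute at most $\Gamma$ to it. Add the probe signals in a fixed order. Each is present with probability $s$, independently of the earlier ones. The signs of the earlier signals are contained in $(A^k_{J_k},T_k)$, and further conditioning only increases the mean square of a conditional expectation. So Lemma \ref{sig}(a) gives
\[
\Lambda(q)\le\Gamma+\tfrac52Ns\,h(v_k)M_k(q).
\]
By Lemma \ref{sig}(b), $\Lambda(p_k)\le(1-p_k/q)\Lambda(0)+(p_k/q)\Lambda(q)$ for $q\ge\frac14$. Choose the minimizing $q$ and insert the result in (\ref{incr}). With (\ref{scales}) and $\sum_k\tau_k/s\le\frac12$ we obtain (\ref{upper}).

For the legal receiver, let $D_s$ refer to the string of all $LN$ source bits. Let $\kappa=\max\{0,\,nr-H(\text{all roots})\}$. By subadditivity,
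\[
I(X^n;Y^n)\le n(3Lms+r+sm)-D_s-\kappa .
\]
Theorem \ref{th1} states that $\Gamma\le D_s$. With (\ref{eve}) and (\ref{upper}) we conclude that
\begin{equation}\label{conv}
I(X^n;Y^n)-\chi(X^n;Z^n)\le nC^*-\kappa-\tfrac52N\sum_k\tau_kh(v_k)\big(p_k\epsilon_k-M_k(0)-p_0\big).
\end{equation}

\medskip
\emph{5) A large rate forces good prediction}

Suppose that $C(W,V)\ge R_\eta$ along a sequence $\eta\to0$. By (\ref{cap}) and Lemma \ref{hash}, for each such $\eta$ there are $n$ and $X^n$ for which the left side of (\ref{conv}) is at least $n(R_\eta-3)\ge nC^*-2\lambda\eta N$. Since $\lambda$ and all $\tau_k$ are at most $s$, this gives $\kappa=O(sN)$. So the entropy of the roots is within $O(sN)$ of its maximum $nb$. By (\ref{weights}) it also gives
\begin{equation}\label{Sigma}
\Sigma:=\sum_k\frac{\epsilon_k}{p_k}\le\eta+2\sum_k\frac{M_k(0)+p_0}{p_k^2}.
\end{equation}

By (\ref{fano}) and (\ref{T}), $H(B^j|A^j)=O(p_{j-1}+\sqrt{\epsilon_j})N$. Start with the collection of all root arrays. Replacing the target of a link $j$ of type (\ref{chain}) by its source lowers the joint entropy by at most $H(B^j|A^j)$. The target of link $k$ is an array, or a sum of two arrays from different tracks, that is reached in this way using only links $j<k$. Hence
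\begin{equation}\label{def}
N-H(B^k)=O\Big(p_{k-1}+\sum_{j<k}\sqrt{\epsilon_j}\Big)N .
\end{equation}
By (\ref{bias}) and (\ref{T}), $NM_k(0)$ obeys the same bound.

For $j<k$ we have $\sqrt{\epsilon_j}/p_k^2\le\sqrt{p_j\Sigma}/p_k^2\le\sqrt{\eta\Sigma}$. Also $p_{k-1}/p_k^2\le\eta$. So (\ref{Sigma}) gives $\Sigma=O(\eta+\sqrt{\eta\Sigma})$, and hence $\Sigma=O(\eta)$.

Thus every $\epsilon_k$ tends to zero, while $m\to\infty$. By (\ref{T}) and (\ref{def}), Lemma \ref{perm} applies to every link. The replacement argument also shows that any two arrays from different tracks have joint entropy $2N-o(N)$.

\medskip
\emph{6) Recovering an action}

Let $\omega=(X^n,T_1,\dots,T_L)$, and let $I$ be a uniform set of units independent of $\omega$. Its image under a permutation that depends on $\omega$ is again uniform and independent of $\omega$. So the relations supplied by Lemma \ref{perm} can be composed. They are not affected by the invertible matrices $G_k$.

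For each generator $g$ we have a permutation $\pi_g$ with $K^{g,1}_I\approx K^{g,0}_{\pi_gI}$. By (i) we may take $\pi_z=z$. For a word $w=g_1\cdots g_l$ and $g=g_j$, the links (\ref{chain}) and (\ref{sum}) give permutations $\alpha,\alpha'$ with
\[
K^{w,j}_I\approx K^{w,j-1}_{\alpha I},\qquad(K^{w,j}+K^{g,1})_I\approx(K^{w,j-1}+K^{g,0})_{\alpha'I}.
\]
Therefore
\[
(K^{w,j-1}+K^{g,0})_{\alpha'I}\preceq\big(K^{w,j-1}_{\alpha I},\,K^{g,0}_{\pi_gI}\big).
\]
In particular $K^{w,j-1}_{\alpha'I}\preceq(K^{w,j-1}_{\alpha I},K^{g,0})$. The pair $(K^{w,j-1},K^{g,0})$ is a full array on two copies of $\Upsilon$, so (\ref{count}) gives $\E|\alpha'I\setminus\alpha I|=o(|\Upsilon|)$. The left side is a quarter of the expected number of units where $\alpha$ and $\alpha'$ differ. Exchanging the roles of the two arrays shows in the same way that $\alpha'$ and $\pi_g$ differ at $o(|\Upsilon|)$ units on average.

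Hence $K^{w,j}_I\approx K^{w,j-1}_{\pi_{g_j}I}$ for all $j$. Composing these relations gives
\[
K^{w,l}_I\approx K^{w,0}_{\pi_wI},\qquad\pi_w=\pi_{g_1}\cdots\pi_{g_l}.
\]
Let $F_w=\{y:K^{w,l}_y=K^{w,0}_y\}$. Then $K^{w,0}_{I\cap F_w}\preceq K^{w,l}_I\preceq K^{w,0}_{\pi_wI}$. By (\ref{count}),
\[
\tfrac14\E|\{y\in F_w:\pi_wy\ne y\}|=\E|(I\cap F_w)\setminus\pi_wI|=o(|\Upsilon|).
\]
By (ii), every unit outside these exceptional sets passes the test. So for some value of $\omega$, only a fraction $o(1)$ of the points fail in the action $(\pi_g)_{g\in\mathcal G}$. This is impossible for an unsat test. For such a test, therefore, $C(W,V)<R_\eta$ for all sufficiently small $\eta$.

\medskip
\emph{7) Conclusion}

By Lemma \ref{pos}, a Turing machine runs forever if and only if $C(W,V)<R_\eta$ for one of the channels constructed from it. The non-halting machines are not recursively enumerable, which proves (a). An algorithm as in (b), applied to $(W^{\otimes k},V^{\otimes k})$, would give $C(W,V)$ to within $1/k$ for every $k$. This would enumerate the set in (a).
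\end{IEEEproof}

\begin{Remark}
For fixed $n$ the maximum in (\ref{cap}) is computable, since $U$ needs at most $|\mathcal X|^n$ values \cite{TBR}. So for every computable rule that assigns a block length to a channel, there is a channel whose capacity exceeds the corresponding multi-letter rate by more than one bit. Otherwise the rule could be applied to tensor powers as in step 7. By Theorem \ref{th2}(a), there is also no computable hierarchy of upper bounds that converges to the capacity for all channels.
\end{Remark}

\medskip
We turn to key distillation. Let $X$ have distribution $P$, and let $Y$ and $Z$ be generated from it independently by $W$ and $V$. By \cite{DW}, the secret key rate with one-way public communication from the holder of $X$ is
\[
K_\to(P,W,V)=\lim_{n\to\infty}\frac1n\sup_{(U,T)\to X^n}\big(I(U;Y^n|T)-\chi(U;Z^n|T)\big),\qquad X^n\sim P^{\otimes n}.
\]

\begin{Corollary}
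No algorithm, given rational $(P,W,V)$ of arbitrary finite size with $W$ classical, always approximates $K_\to(P,W,V)$ to within one bit.
\end{Corollary}
\begin{IEEEproof}
By tensor powers, such an algorithm would give $K_\to$ to any precision. Conditioning on $T$ shows that $K_\to\le C(W,V)$. For rational $0<\epsilon<\frac12$, compute a finite set of rational distributions such that every distribution $\bar P$ satisfies $P\ge(1-\epsilon)\bar P$ for some member $P$. It suffices to show that the maximum of $K_\to$ over this set is at least $(1-2\epsilon)C(W,V)$, since this contradicts Theorem \ref{th2}.

Take a pair $(U,X^k)$ of rate $R\ge0$ in (\ref{cap}). Let $\bar P$ be the average of its letter marginals, and choose $P$ as above. Draw $l$ independent copies $(U^l,\tilde X)$ of the pair, and put $n=\lceil kl/(1-2\epsilon)\rceil$. Independently draw a multiset of $n$ independent letters with distribution $P$. With probability $1-o(1)$ as $l\to\infty$, it contains the letters of $\tilde X$ with their multiplicities. In that case let $\hat X$ be $\tilde X$ followed by the remaining letters in sorted order. Otherwise let $\hat X$ be the sorted multiset.

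Let $T$ be an independent uniform permutation of the positions, and put $X^n=T\hat X$. Then $X^n\sim P^{\otimes n}$. The first $kl$ letters of $\hat X$ equal $\tilde X$ with probability $1-o(1)$, and the sorted tail has entropy $O(\log n)$. Hence
\[
I(U^l;Y^n|T)-\chi(U^l;Z^n|T)\ge klR-o(n),
\]
and $K_\to(P,W,V)\ge(1-2\epsilon)R$.
\end{IEEEproof}

\begin{Remark}
The alphabets and the wiretapper's dimension grow with the test and with $1/\eta$. We make no claim for fixed sizes, nor about deciding whether the capacity is zero.
\end{Remark}

\begin{thebibliography}{99}
\bibitem{Wyn} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol. 54, pp. 1355--1387, 1975.
\bibitem{LKPS} Y. Liang, G. Kramer, H. V. Poor, and S. Shamai, ``Compound wiretap channels,'' \emph{EURASIP J. Wireless Commun. Netw.}, 2009.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, pp. 339--348, 1978.
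\bibitem{BBS} I. Bjelakovi\'c, H. Boche, and J. Sommerfeld, ``Secrecy results for compound wiretap channels,'' arXiv:1106.2013.
\bibitem{CCD} M. Cai, N. Cai, and C. Deppe, ``Capacities of classical compound quantum wiretap and classical quantum compound wiretap channels,'' arXiv:1202.0773.
\bibitem{TBR} A. Tikku, M. Berta, and J. M. Renes, ``Non-additivity in classical-quantum wiretap channels,'' arXiv:2002.06580.
\bibitem{SRS} G. Smith, J. M. Renes, and J. A. Smolin, ``Structured codes improve the Bennett-Brassard-84 quantum key rate,'' \emph{Phys. Rev. Lett.}, vol. 100, 170502, 2008.
\bibitem{HS} M. Hayashi and F. Salek, ``From symmetry to secrecy: Covariant classical--quantum wiretap channels,'' arXiv:2610.03580.
\bibitem{CWY} N. Cai, A. Winter, and R. W. Yeung, ``Quantum privacy and quantum wiretap channels,'' \emph{Probl. Inf. Transm.}, vol. 40, pp. 318--336, 2004.
\bibitem{De} I. Devetak, ``The private classical capacity and quantum capacity of a quantum channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, pp. 44--55, 2005.
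\bibitem{BCCD} H. Boche, M. Cai, N. Cai, and C. Deppe, ``Secrecy capacities of compound quantum wiretap channels and applications,'' arXiv:1302.3412.
\bibitem{Xi} M. Xiao, ``The uncomputability of quantum capacity,'' arXiv:2612.19998.
\bibitem{BCLV} L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick, ``The Aldous--Lyons conjecture I: Subgroup tests,'' arXiv:2408.00110.
\bibitem{BCV} L. Bowen, M. Chapman, and T. Vidick, ``The Aldous--Lyons conjecture II: Undecidability,'' arXiv:2501.00173.
\bibitem{Bo} B. Bollob\'as, ``The isoperimetric number of random regular graphs,'' \emph{European J. Combin.}, vol. 9, pp. 241--244, 1988.
\bibitem{FKN} E. Friedgut, G. Kalai, and A. Naor, ``Boolean functions whose Fourier transform is concentrated on the first two levels,'' \emph{Adv. Appl. Math.}, vol. 29, pp. 427--437, 2002.
\bibitem{Sa} A. Samorodnitsky, ``An upper bound on $\ell_q$ norms of noisy functions,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, pp. 742--748, 2020.
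\bibitem{SBT} D. Sutter, M. Berta, and M. Tomamichel, ``Multivariate trace inequalities,'' \emph{Commun. Math. Phys.}, vol. 352, pp. 37--58, 2017.
\bibitem{DW} I. Devetak and A. Winter, ``Distillation of secret key and entanglement from quantum states,'' \emph{Proc. R. Soc. A}, vol. 461, pp. 207--235, 2005.
\end{thebibliography}
\end{document}
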